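# Universality and testability of sparse causal diffusions at steady state

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal diffusion is a stochastic differential equation whose drift respects a directed graph. Its stationary distribution serves as a model for cross-sectional data, and recent work recovers the drift non-parametrically once the graph is given. We ask what the graph itself implies about the data and give three characterizations, each valid for all directed graphs, cyclic or not. First, drifts on one graph can imitate all drifts on another, in total variation and uniformly over bounded soft interventions, exactly when the second graph lies in the transitive closure of the first. Second, the steady states of a graph are dense among all densities exactly when some node is an ancestor of every node and no parentless node is the sole parent of two others. A chain is therefore as expressive as the complete graph, whereas a fork obeys a new inequality constraint at all noise levels. Third, a test can have power against a graph exactly at those densities that cannot be approximated using one independent latent variable per source component.

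*Keywords:* Stationary diffusion process; Causal graph; Universal approximation; Homogenization; Inequality constraint; Hardness of testing.

## 1 Introduction

Suppose that each of $n$ independent units, say cells in a sequencing experiment, yields one measurement in $\mathbb R^d$ and cannot be measured again. A growing literature treats such measurements as draws from the stationary density $p$ of a diffusion

$$d\mathbf x(t)=\mathbf b(\mathbf x(t))\,dt+\sqrt2\,d\mathbf w(t),\tag{1}$$

where a directed graph $\mathcal G$ lists the coordinates that enter each drift component (Varando and Hansen, 2020; Lorch et al., 2024). Schwank and Drton (2026a) proved that $p$ determines $\mathbf b$ non-parametrically if $\mathcal G$ is a known directed acyclic graph (DAG).

Conclusions drawn in this way rest on the graph. One therefore wants to know what the graph claims about the data, and whether data could refute it. Schwank and Drton raise the first question when they ask which densities a DAG can generate, and they show that the complete DAG generates all sufficiently smooth ones. For sparse graphs one expects the opposite. The chain $1\to2\to\dots\to d$ has only $d$ functions of at most two variables with which to fit a function of $d$ variables.

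This expectation fails once an arbitrarily small error is allowed. Our first result (Theorem 3.5) is that a directed path can do the work of a missing edge. A mediator can relay a signal while its own distribution hardly changes, and the imitation persists under every additive intervention up to a prescribed size. In particular, a single feedback loop through all nodes can imitate every confining drift.

Our second and main result (Theorem 4.4) determines the *universal* graphs, whose steady states approximate every density in total variation. For a DAG, the criterion is that all topological orders begin with the same two nodes. The chain $1\to2\to3$ is universal and the fork $2\leftarrow1\to3$ is not. The obstruction is an inequality that holds for arbitrary smooth drifts and unknown state-dependent noise levels.

Finally, Theorem 5.1 describes the alternatives against which a graph can be tested. If some node is an ancestor of all others, there are none. A known bound on the amplitude of the drift restores testability.

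**Notation.** Vectors and matrices are bold, $\mathbf e_i$ is the $i$-th unit vector, and $d\ge2$. We write $\|\cdot\|_1$ for the $L^1$ norm of a density or the total variation norm of a measure, and $\|\cdot\|_{BL}$ for the bounded Lipschitz norm. The space $C_0^\infty$ consists of smooth compactly supported functions. Graphs have nodes $1,\dots,d$ and contain all self-loops. The parents $\mathrm{Pa}(i)$ and ancestors $\mathrm{An}(i)$ include $i$, and $\mathrm{pa}(i):=\mathrm{Pa}(i)\setminus\{i\}$. The transitive closure $\mathcal G^*$ has the parent sets $\mathrm{An}(i)$. A *source component* is a strongly connected component that no edge enters from outside.

## 2 Related literature

Most theory for causal diffusions concerns identifiability. Linear drifts are identified on known graphs without 2-cycles (Dettling et al., 2023). Nonlinear drifts are identified on known DAGs and, under a concavity condition on $p$, on known graphs without 2-cycles (Schwank and Drton, 2026a,b). Zweig et al. (2025) study shift interventions. Among linear DAG models the graph itself is often identifiable, for example if it is a polytree with at least three nodes (Améndola et al., 2025). These results concern exact equality of distributions, whereas we study closures.

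The closest work on the constraints imposed by a graph is that of Boege et al. (2025). They show that all implied conditional independences derive from marginal independence of nodes without a common ancestor. This leaves open whether there are constraints of other kinds. On the side of expressiveness, the constructions we know use the complete graph (Lorch et al., 2024) or the complete DAG (Schwank and Drton, 2026a, Sect. 5.4). Bayesian networks behave very differently from the models studied here: conditional independence survives limits in total variation (Lauritzen, 2024), so among them only complete DAGs are universal.

We borrow several ideas. Michalowsky et al. (2017) create fictitious edges along directed paths in deterministic control systems, using inputs that oscillate in time. Lemma 3.4 is an autonomous, noise-driven counterpart. Its proof uses correctors from periodic homogenization (Bensoussan et al., 1978) and the stream matrices of Osada (1987). Lemma 4.1 is a form of shear dispersion (Majda and Kramer, 1999). The fork inequality combines a duality in the spirit of Siegmund (1976) with the decomposition of permutations into simple ones (Albert and Atkinson, 2005). Theorem 5.1 adapts the device of hiding information in fine digits from Shah and Peters (2020). The latent variable models in that theorem are studied by Fritz (2012) and Steudel and Ay (2015).

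## 3 Imitating missing edges

### 3.1 Structured drifts and their steady states

A vector field is *$\mathcal G$-structured* if its $i$-th component depends only on $\mathbf x_{\mathrm{Pa}(i)}$ for every $i$. We call a drift *confining with radius $R$* if it is measurable, locally bounded, and

$$\operatorname{sgn}(x_i)\,b_i(\mathbf x)\le R-|x_i|\qquad\text{whenever }|x_i|\ge R.$$

Then (1) has a unique stationary density $p_{\mathbf b}$ (Lemma D.1). We prove approximation results for a small model and constraints for a large one.

**Definition 3.1.** Let $\mathcal B(\mathcal G)$ contain the drifts $b_i(\mathbf x)=-x_i+f_i(\mathbf x_{\mathrm{Pa}(i)})$ with $f_i\in C_0^\infty(\mathbb R^{\mathrm{Pa}(i)})$, and set $\mathcal M_0(\mathcal G):=\{p_{\mathbf b}:\mathbf b\in\mathcal B(\mathcal G)\}$.

Let $\mathcal M(\mathcal G)\supset\mathcal M_0(\mathcal G)$ contain the stationary densities $p$ of all non-explosive equations $dx_i=b_i\,dt+\sqrt{2a_i}\,dw_i$, where $b_i$ and $a_i>0$ are smooth, $p$-integrable functions of $\mathbf x_{\mathrm{Pa}(i)}$.

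A soft intervention adds a bounded measurable vector field $\mathbf h$ to the drift. Constant fields give shift interventions, but we do not require $\mathbf h$ to be constant or structured.

**Definition 3.2.** For confining drifts $\mathbf b,\mathbf b'$ and $K\ge0$, let

$$\operatorname{dist}_K(\mathbf b,\mathbf b'):=\sup_{\|\mathbf h\|_\infty\le K}\Big(\|p_{\mathbf b+\mathbf h}-p_{\mathbf b'+\mathbf h}\|_1+\sup_{\|\mathbf x\|\le K}|p_{\mathbf b+\mathbf h}(\mathbf x)-p_{\mathbf b'+\mathbf h}(\mathbf x)|\Big).$$

A sequence $\mathbf b^n$ *imitates* $\mathbf b$ if $\operatorname{dist}_K(\mathbf b^n,\mathbf b)\to0$ for every $K$.

### 3.2 The case of one mediator

**Example 3.3 (Running example: 3-chain).** For large $\omega$ and bounded smooth $\alpha$, consider the following drift on $1\to2\to3$:

$$b_1=-x_1,\qquad b_2=-x_2-\omega\,\alpha(x_1)\sin(\omega^2x_2),\qquad b_3=-x_3+2\omega\cos(\omega^2x_2).$$

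On short time scales, $x_2$ equilibrates in a shallow periodic potential. Its density acquires the factor $1+\omega^{-1}\alpha(x_1)\cos(\omega^2x_2)$, which tends to one. Node 3 amplifies this ripple, since the average of $2\omega\cos(\omega^2x_2)$ against the factor is $\alpha(x_1)$. The system should thus resemble one with $b_3=-x_3+\alpha(x_1)$ and an isolated node 2.

The following lemma makes this precise for compactly supported amplitudes. It allows arbitrary feedback.

**Lemma 3.4.** Let $\mathbf b$ be confining, $j\ne k$, $\alpha\in C_0^\infty(\mathbb R^{\mathrm{Pa}(j)})$ and $\beta\in C_0^\infty(\mathbb R^{\mathrm{Pa}(k)})$. As $\omega\to\infty$, the drifts

$$\mathbf b^\omega:=\mathbf b-\omega\alpha\sin(\omega^2x_j)\,\mathbf e_j+2\omega\beta\cos(\omega^2x_j)\,\mathbf e_k$$

imitate $\mathbf b+\alpha\beta\,\mathbf e_k$.

### 3.3 General graphs

If $j\to k$ is an edge, the two oscillating terms are $\mathcal G$-structured. Their product nevertheless lets node $k$ depend on the parents of $j$. Iterating gives the first characterization.

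**Theorem 3.5.** For directed graphs $\mathcal G$ and $\mathcal H$, the following are equivalent.

1. $\mathcal H$ is a subgraph of $\mathcal G^*$.
2. Every confining $\mathcal H$-structured drift is imitated by a sequence in $\mathcal B(\mathcal G)$.

The imitated and imitating systems differ causally. In Example 3.3, clamping $x_2$ removes the influence of $x_1$ on $x_3$ in the chain and leaves it intact in the limit system. Steady states under soft interventions do not reveal this difference at any fixed accuracy.

Together with the construction of Schwank and Drton (2026a) for complete DAGs, the theorem also shows that the population likelihood cannot choose between orderings of a chain.

**Corollary 3.6.** If $\mathcal G$ contains a directed path through all nodes, then $\inf_{p\in\mathcal M_0(\mathcal G)}\mathrm{KL}(q\,\|\,p)=0$ for every bounded density $q$ with compact support.

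## 4 Universal graphs

### 4.1 Common noise from a common ancestor

Theorem 3.5 does not connect two nodes if neither is an ancestor of the other. Such nodes can still extract shared randomness from the fine digits of a common parent.

**Lemma 4.1.** Let $\mathbf b$ be confining with radius $R$. Let $\mathbf v$ be a smooth vector field with $v_1=0$ and with $v_i(\mathbf x)=0$ whenever $|x_i|\ge R$. As $\omega\to\infty$, the stationary density for the drift $\mathbf b+\sqrt2\,\omega\cos(\omega x_1)\mathbf v$ converges in $L^1$ to that of the generator $\Delta+\mathbf b\cdot\nabla+(\mathbf v\cdot\nabla)^2$.

Shared noise can synchronize parts of the system that never communicate. Each part runs a copy of the same scalar process and embeds it as a curve in its own state space. In two or more dimensions, a curve can visit given points in any order. On a line the order is forced, so the construction accommodates only one scalar part.

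**Lemma 4.2.** Let $\mathcal H$ be a transitively closed graph on $\{2,\dots,d\}$ with at most one source component of size one. Let $L\ge2$, let $\nu$ be a probability measure on $(-L,L)^{d-1}$, let $Q\subset\mathbb R^{d-1}$ be compact, and let $\varepsilon>0$. There exist $T>0$ and smooth $\mathcal H$-structured fields $\mathbf u,\mathbf v$ such that:

1. $\mathbf v$ is bounded, and $\mathbf u,\mathbf v$ have bounded derivatives of every positive order;
2. $v_i(\mathbf y)=0$ and $y_iu_i(\mathbf y)\le0$ whenever $|y_i|\ge L$;
3. from every starting point in $Q$, the diffusion with generator $\mathbf u\cdot\nabla+(\mathbf v\cdot\nabla)^2$ has a law at time $T$ within $\varepsilon$ of $\nu$ in $\|\cdot\|_{BL}$.

This approximation is only weak. To obtain total variation, we run the mechanism very fast, and only while $x_1$ lies in certain short intervals. Each visit to such an interval resamples the other coordinates. Between visits they diffuse independently, which smooths their joint law.

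### 4.2 An inequality for forks

A *bare fork* consists of distinct nodes $r,j,k$ with $\mathrm{pa}(r)=\emptyset$ and $\mathrm{pa}(j)=\mathrm{pa}(k)=\{r\}$. It has two scalar parts, so Lemma 4.2 does not apply. In fact, no choice of coefficients can couple its children through the permutation

$$\sigma(l):=3l \bmod 22,\qquad l=1,\dots,21.$$

**Theorem 4.3.** There is an absolute constant $\varepsilon_0>0$ with the following property. Let $r,j,k$ be a bare fork in $\mathcal G$ and let $\mathbf x\sim p\in\mathcal M(\mathcal G)$. For all partitions of $\mathbb R$ into intervals $I_1<\dots<I_{21}$ and $J_1<\dots<J_{21}$, and all $z\in\mathbb R$,

$$\min_{l\le21}\ \mathrm P\big(x_j\in I_l,\ x_k\in J_{\sigma(l)}\mid x_r=z\big)\le\frac1{21}-\varepsilon_0 .$$

Here we use the continuous version of the conditional law. The proof starts from a maximum principle for conditional distribution functions. If the inequality were nearly violated, the 21 probabilities would be forced to vary almost affinely in the natural scale of $z$, and not to be constant. Some of them would vanish at each end of an interval. A pigeonhole argument shows that, at one end, the survivors form a pattern too rigid to allow this.

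### 4.3 The characterization

We call $\mathcal G$ *rooted* if some node is an ancestor of all nodes.

**Theorem 4.4.** For a directed graph $\mathcal G$, the following are equivalent.

1. $\mathcal M_0(\mathcal G)$ is $L^1$-dense in the set of all probability densities on $\mathbb R^d$.
2. $\mathcal M(\mathcal G)$ is $L^1$-dense in this set.
3. $\mathcal G$ is rooted and has no bare fork.

Thus the chain of Example 3.3 is universal, as is every strongly connected graph. A star with at least two leaves and edges pointing outward is not. It becomes universal when a new node is added as the parent of its center. A DAG satisfies condition 3 exactly when the first two positions of its topological order are forced.

## 5 Testability

A constraint need not be detectable from a finite sample. To describe those that are, attach independent uniform variables $U_S$ to the source components $S$ of $\mathcal G$. Let $\mathcal N(\mathcal G)$ be the set of laws of vectors of the form

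$$x_i=g_i\big(U_S:S\subset\mathrm{An}(i)\big),\qquad i=1,\dots,d,\tag{2}$$

with measurable $g_i$, and let $\overline{\mathcal N}(\mathcal G)$ be its weak closure. A *test* is a measurable function $\psi$ of $n$ i.i.d. observations with values in $[0,1]$, read as the probability of rejecting $\mathcal G$.

**Theorem 5.1.** For every directed graph, $\mathcal M(\mathcal G)\subset\overline{\mathcal N}(\mathcal G)$. Moreover, let $q$ be a probability density.

1. If $q\notin\overline{\mathcal N}(\mathcal G)$, there are tests $\psi_n$ for which $\sup_{p\in\mathcal M(\mathcal G)}\mathrm E_p\psi_n$ and $1-\mathrm E_q\psi_n$ decay exponentially in $n$.
2. If $q\in\overline{\mathcal N}(\mathcal G)$, then $\mathrm E_q\psi\le\sup_{p\in\mathcal M_0(\mathcal G)}\mathrm E_p\psi$ for every $n$ and every test $\psi$.

For a rooted graph, $\mathcal N(\mathcal G)$ contains every distribution, so no test has power above its level. With several sources, there are testable constraints beyond the independences of Boege et al. (2025). For $1\to2\leftarrow3\to4\leftarrow5$, representation (2) is a local hidden variable model with settings $x_1$ and $x_5$. Its steady states therefore satisfy the Bell inequality of Clauser et al. (1969), which those independences do not imply (Popescu and Rohrlich, 1994).

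The drifts that defeat all tests are large. A bound on their amplitude excludes them, without any smoothness assumption.

**Proposition 5.2.** Fix $C>0$ and consider the measurable $\mathcal G$-structured drifts with $\|\mathbf b(\mathbf x)+\mathbf x\|\le C$ for all $\mathbf x$. Their stationary densities form an $L^1$-compact set, which can be tested with exponentially small errors against any density outside it. If $\mathcal G$ is a DAG and $\|p_{\mathbf b^n}-p_{\mathbf b}\|_1\to0$ within this class, then $\mathbf b^n$ imitates $\mathbf b$.

## 6 Discussion and limitations

On a chain, the stationary density identifies the drift, yet the model approximates every density. A good fit by a flexible sparse diffusion is therefore not in itself evidence for its graph. Such evidence requires a restriction on the drift, such as the one in Proposition 5.2. The restriction must be relative to the noise. Multiplying drift and diffusivity by a small constant leaves $p$ unchanged, so bounds on finitely many derivatives of the drift do not help if the noise level may be arbitrarily small.

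Our results are qualitative. We give no rate relating the approximation error to the size of the drift, and the constant $\varepsilon_0$ comes from a compactness argument. For graphs that are not universal, we determine the testable constraints but not the full $L^1$ closure. Theorem 3.5 does not extend to perfect interventions, as the running example shows. This suggests that experiments aimed at separating direct from indirect regulation should clamp the candidate mediator.

## Appendix A: Proofs for the section on missing edges

**Proof of Lemma 3.4.** Take $\omega\to\infty$ along a sequence, and fields with $\|\mathbf h^\omega\|_\infty\le K$. After passing to a subsequence, $\mathbf h^\omega\to\mathbf h$ weak-*. Put $\bar{\mathbf b}:=\mathbf b+\alpha\beta\mathbf e_k$. By Lemma D.3, $p_{\bar{\mathbf b}+\mathbf h^\omega}\to p_{\bar{\mathbf b}+\mathbf h}$ locally uniformly and in $L^1$. It suffices to show the same for $p_{\mathbf b^\omega+\mathbf h^\omega}$, which we do with Lemma D.2.

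The drifts have a common radius, because $\alpha$ vanishes for large $|x_j|$ and $\beta$ for large $|x_k|$. Abbreviate $s:=\sin(\omega^2x_j)$ and $c:=\cos(\omega^2x_j)$, and set

$$m:=1+\omega^{-1}\alpha c,\qquad \mathbf S:=2\omega^{-1}\beta s\,(\mathbf e_k\mathbf e_j^T-\mathbf e_j\mathbf e_k^T).$$

Then $\nabla m=-\omega\alpha s\,\mathbf e_j+O(\omega^{-1})$ and $\nabla\cdot\mathbf S=2\omega\beta c\,\mathbf e_k+O(\omega^{-1})$. Hence $m(\mathbf b^\omega+\mathbf h^\omega)-\nabla m-\nabla\cdot\mathbf S$ is locally bounded uniformly in $\omega$, which gives condition (a).

For $\varphi\in C_0^\infty$, let $\psi:=-\alpha s\,\partial_j\varphi+2\beta c\,\partial_k\varphi$ and $\varphi^\omega:=\varphi+\omega^{-3}\psi$. We have $(\mathbf b^\omega-\mathbf b)\cdot\nabla\varphi=\omega\psi$, while

$$\Delta(\omega^{-3}\psi)=-\omega\psi+O(\omega^{-1}),\qquad \nabla(\omega^{-3}\psi)=-\omega^{-1}(\alpha c\,\partial_j\varphi+2\beta s\,\partial_k\varphi)\,\mathbf e_j+O(\omega^{-3}).$$

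Consequently,

$$\Delta\varphi^\omega+(\mathbf b^\omega+\mathbf h^\omega)\cdot\nabla\varphi^\omega=\Delta\varphi+(\mathbf b+\mathbf h^\omega)\cdot\nabla\varphi+\alpha^2sc\,\partial_j\varphi+2\alpha\beta s^2\,\partial_k\varphi+O(\omega^{-1}).$$

Since $sc\to0$ and $2s^2\to1$ weak-*, the right side converges weak-* to $\Delta\varphi+(\bar{\mathbf b}+\mathbf h)\cdot\nabla\varphi$. This is condition (b). ∎

**Proof of Theorem 3.5.** The functions $\operatorname{dist}_K$ are pseudometrics, so limits of imitable drifts are imitable.

*1 implies 2.* Let $\mathbf b$ be confining and $\mathcal G^*$-structured. Multiply each $b_i+x_i$ by a $[0,1]$-valued cut-off in $\mathbf x_{\mathrm{An}(i)}$ and mollify. This increases the radius by at most one, so by Lemma D.3 a sequence in $\mathcal B(\mathcal G^*)$ imitates $\mathbf b$.

The graph $\mathcal G^*$ arises by repeatedly adding a missing edge $i\to k$ where $i\to j\to k$ is present. It thus suffices to imitate $\mathbf b\in\mathcal B(\mathcal G')$, where $\mathcal G'$ is $\mathcal G$ with one such edge added. Below, parent sets refer to $\mathcal G$.

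Write $\mathbf b=\mathbf b^0+f_k\mathbf e_k$ with $\mathbf b^0\in\mathcal B(\mathcal G)$. Approximate $f_k$ locally uniformly by polynomials in $x_i$ and $\mathbf x_{\mathrm{Pa}(k)}$. Multiply these by a fixed cut-off in $\mathbf x_{\mathrm{Pa}(k)}$ that equals one on the support of $f_k$, and by growing cut-offs in $\mathbf x_{\mathrm{Pa}(j)}$. As $i\in\mathrm{Pa}(j)$, Lemma D.3 reduces the claim to

$$f_k=\sum_{l=1}^N\alpha_l\beta_l,\qquad\alpha_l\in C_0^\infty(\mathbb R^{\mathrm{Pa}(j)}),\quad\beta_l\in C_0^\infty(\mathbb R^{\mathrm{Pa}(k)}).$$

Lemma 3.4 replaces the last product by two oscillating terms. Since $j\in\mathrm{Pa}(k)$, these can be absorbed into $\mathbf b^0\in\mathcal B(\mathcal G)$. Induction on $N$ completes the argument.

*2 implies 1.* Suppose $i\to k$ lies in $\mathcal H$ but not in $\mathcal G^*$. For $\mathbf b=-\mathbf x+\tanh(x_i)\mathbf e_k$, the interventions $\mathbf h=\pm\mathbf e_i$ give stationary means of $x_k$ with opposite signs. For a $\mathcal G$-structured drift, $\mathbf x_{\mathrm{An}(k)}$ solves an equation of its own that does not involve $\mathbf h$, so both interventions give the same law of $x_k$. Hence $\operatorname{dist}_1(\cdot,\mathbf b)$ is bounded away from zero on $\mathcal B(\mathcal G)$. ∎

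**Proof of Corollary 3.6.** Let the path be $1\to\dots\to d$, and let $\gamma$ be the standard Gaussian density. Put $\tilde q:=(1-\varepsilon)q'+\varepsilon\gamma$, where $q'$ is a mollification of $q$ supported in $[-L,L]^d$. By dominated convergence, $\mathrm{KL}(q\|\tilde q)\le\varepsilon-\log(1-\varepsilon)$ if the mollifier is narrow enough.

Let $F$ be the conditional distribution function of $x_{j+1}$ given $\mathbf x_{1:j}$ under $\tilde q$. Define $b_1:=(\log\tilde q_1)'$ and

$$b_{j+1}:=\frac{\Delta F+(2\nabla\log\tilde q_{1:j}-\mathbf b_{1:j})\cdot\nabla_{1:j}F}{\partial_{j+1}F}.$$

Then $\Delta\tilde q=\nabla\cdot(\mathbf b\tilde q)$ by Schwank and Drton (2026a, Sect. 5.4); the sign of $\mathbf b_{1:j}$ is the one used in their proof.

If $\mathbf x_{1:j}\notin[-L,L]^j$, then $F$ is the Gaussian distribution function $\Phi(x_{j+1})$, and $b_{j+1}=-x_{j+1}$. Otherwise, for $|x_{j+1}|>L$, either $F$ or $1-F$ is a smooth positive function of $\mathbf x_{1:j}$ times $\Phi(-|x_{j+1}|)$. Since $\Phi(-t)/\Phi'(t)$ is bounded for $t\ge0$, so is $b_{j+1}+x_{j+1}$.

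Thus $\mathbf b$ is confining and $\mathcal G^*$-structured. By Theorem 3.5, the positive density $\tilde q$ is a uniform limit of elements of $\mathcal M_0(\mathcal G)$ on the support of $q$. ∎

## Appendix B: Proofs for the section on universal graphs

### B.1 Approximation

**Proof of Lemma 4.1.** Write $s:=\sqrt2\sin(\omega x_1)$ and $c:=\sqrt2\cos(\omega x_1)$. Condition (a) of Lemma D.2 holds with $m=1$ and $\mathbf S=s(\mathbf v\mathbf e_1^T-\mathbf e_1\mathbf v^T)$. For (b), put $\psi:=\mathbf v\cdot\nabla\varphi$ and $\varphi^\omega:=\varphi+\omega^{-1}c\psi$. Using $v_1=0$, we find

$$\Delta\varphi^\omega+(\mathbf b+\omega c\mathbf v)\cdot\nabla\varphi^\omega=\Delta\varphi+\mathbf b\cdot\nabla\varphi+c^2\,\mathbf v\cdot\nabla\psi-s(2\partial_1\psi+b_1\psi)+O(\omega^{-1}).$$

The claim follows because $c^2\to1$ and $s\to0$ weak-*. ∎

**Proof of Lemma 4.2.** We may assume $\nu=\sum_{k\le N}\nu_k\delta_{\mathbf a^k}$, with atoms that differ in every coordinate. If $\{j\}$ is a source component, number the atoms so that $a_j^1<\dots<a_j^N$.

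Let $s\in C_0^\infty(\mathbb R)$ be positive on $(-1,1)$ and zero elsewhere, with $|s'|\le1$. Consider the Itô equation

$$d\xi=-\xi\,dt+s(\xi)\,dw_0.\tag{3}$$

Its generator is $-(\xi+ss'/2)\partial+(2^{-1/2}s\,\partial)^2$. By Itô's formula, the mean square distance between two solutions driven by the same $w_0$ decays at least like $e^{-t}$.

The interval $[-1,1]$ is invariant and so carries a stationary law $\lambda$. This law has no atoms in $(-1,1)$, by ellipticity. To exclude atoms at $\pm1$, test its Fokker–Planck equation with $\varphi'(\xi)=\psi(n(\xi\mp1))$, where $\psi\in C_0^\infty$ and $\psi(0)=1$, and let $n\to\infty$. For small $\eta>0$, we can therefore choose disjoint closed intervals $I_1<\dots<I_N$ in $[-1,1]$ with $\lambda(I_k)\ge(1-\eta)\nu_k$.

For each source component $S$, choose a diffeomorphism $\Theta_S$ of $\mathbb R^S$ that is the identity outside a compact subset of $(-L,L)^S$ and maps $I_k\times\{\mathbf 0\}$ into the $\eta$-ball around $\mathbf a_S^k$. To construct it, first contract the segments towards their midpoints, and then move the midpoints to their targets. For $|S|\ge2$, compactly supported diffeomorphisms of a cube act transitively on $N$-tuples of distinct points. For $|S|=1$, the two tuples are in the same order.

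Let $\mathbf y_S=\Theta_S(\xi^S,\boldsymbol\zeta^S)$, where all $\xi^S$ solve (3) with the same $w_0$, and $d\boldsymbol\zeta^S=-\boldsymbol\zeta^Sdt$. Pushing the vector fields forward by $\Theta_S$ defines $\mathbf u_S$ and $\mathbf v_S$. They are structured because $S$ is a complete subgraph. If $i\in S$ and $|y_i|\ge L$, then $u_i=-y_i$ and $v_i=0$.

Every remaining node $i$ has some source component $S$ among its parents. Choose $g_i\in C_0^\infty(\mathbb R^S)$ with $|g_i|\le L$ that equals $a_i^k$ on the $\eta$-ball around $\mathbf a^k_S$. Set $u_i:=\kappa(g_i(\mathbf y_S)-y_i)$ and $v_i:=0$, where $\kappa>0$. Properties 1 and 2 now hold.

As $T\to\infty$, the joint law of the $\mathbf y_S(T)$ converges, uniformly over $Q$, to that of $(\Theta_S(\xi,\mathbf 0))_S$ with $\xi\sim\lambda$. Fix a large $T$. Since $\mathrm E\|\mathbf y_S(T)-\mathbf y_S(t)\|=O(\sqrt{T-t})$, variation of constants gives $\mathrm E|y_i(T)-g_i(\mathbf y_S(T))|\to0$ as $\kappa\to\infty$, again uniformly over $Q$. The law of $\mathbf y(T)$ is then within $O(\eta)$ of $\nu$. ∎

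**Proof of Theorem 4.4.** Clearly 1 implies 2.

*2 implies 3.* A graph that is not rooted has two source components. These are independent under $\overline{\mathcal N}(\mathcal G)$, which contains $\mathcal M(\mathcal G)$ by the first claim of Theorem 5.1. So $\mathcal M(\mathcal G)$ is not dense.

If there is a bare fork, let $\nu$ be uniform on $\bigcup_l(l,l+1]\times(\sigma(l),\sigma(l)+1]$. By Theorem 4.3, $\|p_{rjk}-p_r\otimes\nu\|_1\ge2\varepsilon_0$ for all $p\in\mathcal M(\mathcal G)$. Hence $\|p_{rjk}-\rho\otimes\nu\|_1\ge\varepsilon_0$ for every density $\rho$ on $\mathbb R$.

*3 implies 1.* Let node 1 be an ancestor of all nodes, and let $\mathcal H$ be the subgraph of $\mathcal G^*$ induced on $\{2,\dots,d\}$. If $\{j\}$ and $\{k\}$ were distinct source components of $\mathcal H$, then $\mathrm{An}(j)=\{1,j\}$ and $\mathrm{An}(k)=\{1,k\}$. This would force $\mathrm{An}(1)=\{1\}$ and give a bare fork. So Lemma 4.2 applies to $\mathcal H$.

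*Step 1: the target.* Write $\mathbf x=(z,\mathbf y)$. By density of histograms, it suffices to approximate $q=\rho(z)q(\mathbf y|z)$ with two properties:

- $\rho$ is smooth and positive, and $(\log\rho)'+z$ has compact support;
- $\mathbb R$ splits into finitely many intervals, called pieces, on each of which $q(\cdot|z)$ is a fixed density on $(-L,L)^{d-1}$.

Fix $\varepsilon>0$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup with generator $\mathcal O:=\Delta_{\mathbf y}-\mathbf y\cdot\nabla_{\mathbf y}$. Choose $t_1>0$ with $\|q(\cdot|z)P_t-q(\cdot|z)\|_1\le\varepsilon$ for all $z$ and $t\le t_1$.

*Step 2: the intervals.* Let $(z(t))_{t\in\mathbb R}$ be the stationary, reversible diffusion with generator $\partial_z^2+(\log\rho)'\partial_z$. For disjoint compact intervals $A_1,\dots,A_M$ of positive length, each inside a piece, let

$$\tau:=\inf\{t\ge0:z(-t)\in A_1\cup\dots\cup A_M\}.$$

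Paths are continuous and constant on no time interval, so a sufficiently fine and wide finite grid is hit quickly. Thickening such a grid slightly, we obtain intervals and a $t_0>0$ for which the event

$$E:=\{t_0\le\tau\le t_1,\ \text{and $z$ stays in one piece during }[-\tau,0]\}$$

has probability at least $1-\varepsilon$. The Gaussian form of $P_t$ gives a constant $C$ with $\|\mu P_t-\nu P_t\|_1\le C\|\mu-\nu\|_{BL}$ for $t\ge t_0$. Put $\varepsilon':=\varepsilon/C$.

*Step 3: the generator.* Let $V(\mathbf y):=\sum_i(|y_i|-L)_+^4$ and $Q:=\{V\le9d/\varepsilon'\}$. Apply Lemma 4.2 with accuracy $\varepsilon'$ to $\nu_m:=q(\cdot|z)$, $z\in A_m$. This yields times $T_m$ and generators $\mathcal R_m=\mathbf u^m\cdot\nabla+(\mathbf v^m\cdot\nabla)^2$. Let $\chi_m$ be smooth, positive in the interior of $A_m$, and zero elsewhere. For $\Lambda>0$, define

$$\mathcal L_\Lambda:=\partial_z^2+(\log\rho)'\partial_z+\mathcal O+\Lambda\sum_m\chi_m(z)^2\,\mathcal R_m .$$

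This generator has the form in Lemma 4.1, with $\mathbf v=\sqrt\Lambda\sum_m\chi_m\mathbf v^m$. The approximating drifts in that lemma are confining and $\mathcal G^*$-structured. By Theorem 3.5, the stationary density $p_\Lambda$ of $\mathcal L_\Lambda$ lies in the closure of $\mathcal M_0(\mathcal G)$.

*Step 4: the limit $\Lambda\to\infty$.* Consider the two-sided stationary process and condition on the whole path of $z$, whose law does not depend on $\Lambda$. Then $\mathbf y$ is a diffusion with time-dependent generator $\mathcal O+\Lambda\sum_m\chi_m(z(t))^2\mathcal R_m$. As in Lemma D.1, this generator maps $V$ to at most $18d-2V$. Applying Gronwall's inequality from times tending to $-\infty$ gives, almost surely,

$$\mathrm E[V(\mathbf y(t))\mid z(\cdot)]\le9d\quad\text{for all }t.\tag{4}$$

Fix a path in $E$, with $z(-\tau)\in A_m$. By reversibility and the strong Markov property, the backward path almost surely enters the interior of $A_m$ immediately after time $\tau$. Set

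$$\theta(t):=\Lambda\int_t^{-\tau}\chi_m(z(t'))^2\,dt'.$$

For large $\Lambda$ there is therefore a time $t_\Lambda<-\tau$ with $\theta(t_\Lambda)=T_m$, and $t_\Lambda\to-\tau$. Eventually no other interval is visited during $[t_\Lambda,-\tau]$.

Let $R_\theta$ be the semigroup of $\mathcal R_m$ and let $\varphi\in C_0^\infty$. By property 1 of Lemma 4.2, the first two derivatives of $R_\theta\varphi$ are bounded uniformly in $\theta\le T_m$. Itô's formula for $R_{\theta(t)}\varphi(\mathbf y(t))$ and (4) give

$$\mathrm E\big[\varphi(\mathbf y(-\tau))-R_{T_m}\varphi(\mathbf y(t_\Lambda))\mid z(\cdot)\big]=\int_{t_\Lambda}^{-\tau}\mathrm E\big[\mathcal OR_{\theta(t)}\varphi(\mathbf y(t))\mid z(\cdot)\big]dt\longrightarrow0 .$$

By (4), $\mathbf y(t_\Lambda)\in Q$ with conditional probability at least $1-\varepsilon'$, and the laws in the display are tight. Hence the conditional law of $\mathbf y(-\tau)$ is within $3\varepsilon'+o(1)$ of $\nu_m=q(\cdot|z(0))$ in $\|\cdot\|_{BL}$.

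On $[-\tau,0]$ the generator of $\mathbf y$ is $\mathcal O$. By the choice of $\varepsilon'$ and $t_1$, the conditional law of $\mathbf y(0)$ is within $4\varepsilon+o(1)$ of $q(\cdot|z(0))$ in $\|\cdot\|_1$. Averaging over paths yields $\limsup_\Lambda\|p_\Lambda-q\|_1\le6\varepsilon$. ∎

### B.2 The fork inequality

**Setup.** The coordinates of a bare fork solve an equation of their own. We may thus assume that the graph is $2\leftarrow1\to3$, and we write $(z,x,y)$ for $(x_1,x_2,x_3)$. By ellipticity, $p$ and $p_1$ are smooth and positive. Since the coefficients are integrable, a cut-off argument extends the Fokker–Planck equation to smooth test functions that are bounded together with their first two derivatives. The test functions $\int_z^\infty\psi$ with $\psi\in C_0^\infty$ give $(a_1p_1)'=b_1p_1$.

Let $g_n(x,y)\uparrow1$ be cut-offs with uniformly bounded derivatives, equal to one on growing balls, and set $k_n(z):=\int g_np\,dx\,dy/p_1(z)$. The Fokker–Planck equation gives $(a_1p_1k_n')'\to0$ in $L^1$. As $0\le k_n\le1$, the $k_n$ are locally uniformly Lipschitz. They converge to one almost everywhere, hence everywhere. So $p(z,\cdot,\cdot)/p_1(z)$ is a probability density for every $z$, and it is $L^1$-continuous in $z$ by Scheffé's lemma.

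Let $H(z,x,y)$ be its distribution function, with margins $F(z,x)$ and $G(z,y)$. Test the Fokker–Planck equation with $\varphi(z)\int_x^\infty\psi_2\int_y^\infty\psi_3$. Because $a_2,b_2$ do not depend on $y$ and $a_3,b_3$ do not depend on $x$, we obtain

$$p_1^{-1}\partial_z(a_1p_1\partial_zH)+\mathcal D_xH+\mathcal D_yH=0\tag{5}$$

in the sense of distributions, where $\mathcal D_x:=\partial_xa_2\partial_x-b_2\partial_x$ and $\mathcal D_y:=\partial_ya_3\partial_y-b_3\partial_y$. Omitting a factor of the test function shows that $F$ and $G$ also solve (5). All three functions are therefore smooth. Moreover, $\partial_xF>0$ and $\partial_yG>0$.

From now on, replace $z$ by the natural scale $\int_0^z(a_1p_1)^{-1}$. It ranges over $\mathbb R$ because $a_1p_1\in L^1$. The first term of (5) becomes $a(z)\partial_z^2H$ with $a>0$, and this form is preserved by affine changes of $z$. Let $\mu_z$ be the conditional copula, that is, the law of $(F(z,x),G(z,y))$ given $z$. We regard it as a measure on $\mathbb R^2$.

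A *grid* of size $r$ is a vector $\mathbf c=(u_0,\dots,u_r,v_0,\dots,v_r)$ of real *cuts* with $u_0\le\dots\le u_r$ and $v_0\le\dots\le v_r$. Its *gaps* are the lengths of the intervals $I_k=(u_{k-1},u_k]$ and $J_k=(v_{k-1},v_k]$. In this subsection, $|\mathbf c|$ is the maximum norm. For a permutation $\pi$ of $\{1,\dots,r\}$ and a copula $\mu$, define the *defect*

$$e_\pi(\mu,\mathbf c):=\sum_{k=1}^r\big(|I_k|+|J_{\pi(k)}|-2\mu(I_k\times J_{\pi(k)})\big),\qquad e_\pi(z,\mathbf c):=e_\pi(\mu_z,\mathbf c).$$

Every summand is nonnegative, and the defect is $4r$-Lipschitz in $\mathbf c$.

A *block* of $\pi$ is a nonempty set of consecutive indices with consecutive images. We call $\pi$ *simple* if $r\ge4$ and its only blocks are the singletons and the whole set. In that case $|\pi(k+1)-\pi(k)|\ge2$ and $\pi(1),\pi(r)\notin\{1,r\}$, and the same holds for $\pi^{-1}$.

**Lemma B.1 (Maximum principle).** Let $\ell$ be affine. Suppose $e_\pi(z,\mathbf c)+\ell(z,\mathbf c)$ has a local minimum at a point with positive gaps. Then, near that point, it is constant as a function of $z$ and of the cuts lying in $(0,1)$.

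*Proof.* Freeze the cuts outside $(0,1)$, and write the others as $u_j=F(z,x_j)$ and $v_k=G(z,y_k)$. In these local coordinates, the function is a linear combination of $1$, $z$, $F(z,x_j)$, $G(z,y_k)$ and $H(z,x_j,y_k)$. By (5), it is annihilated by $a\partial_z^2+\sum_j\mathcal D_{x_j}+\sum_k\mathcal D_{y_k}$. This operator is elliptic and has no term of order zero, so Hopf's strong maximum principle applies. ∎

In the next two lemmas, $\pi$ is simple, $\mathbf c^0$ is a grid with all gaps at least $\delta>0$, and $U:=\{\mathbf c:|\mathbf c-\mathbf c^0|\le\delta/4\}$.

**Lemma B.2 (Rigidity).** For every copula $\mu$ and all $\mathbf c,\mathbf c'\in U$, we have $|\mathbf c-\mathbf c'|\le e_\pi(\mu,\mathbf c)+e_\pi(\mu,\mathbf c')$.

*Proof.* Call the two defects $e$ and $e'$. By symmetry, it suffices to bound the length of $A:=(u_j,u_j']$ when $u_j<u_j'$. Note that $A\subset I_k$ implies $\mu(A\times J_{\pi(k)})\ge|A|-e$, and similarly for $\mathbf c'$.

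If $0<j<r$, then $A\subset I_{j+1}\cap I_j'$. The intervals $J_{\pi(j+1)}$ and $J'_{\pi(j)}$ are disjoint, since their indices differ by at least two. Hence $2|A|-e-e'\le|A|$.

If $j=0$, then $A\subset I_1$ and $A$ meets no $I_k'$. Also $J_{\pi(1)}\subset(v_0',v_r']$, because $\pi(1)\notin\{1,r\}$. Therefore

$$|A|-e\le\mu(A\times J_{\pi(1)})\le\sum_k\big(|J'_{\pi(k)}|-\mu(I_k'\times J'_{\pi(k)})\big)\le e'.$$

The case $j=r$ is the same with the two grids exchanged. ∎

**Lemma B.3 (Continuation).** If $\varepsilon:=e_\pi(z_0,\mathbf c^0)\le\delta/200$, there is a vector $\mathbf s\neq\mathbf 0$ such that

$$e_\pi\big(z,\mathbf c^0+(z-z_0)\mathbf s\big)\le41r\varepsilon\qquad\text{whenever }|z-z_0|\,|\mathbf s|\le\delta/10 .$$

*Proof.* Assume $z_0=0$ and drop the subscript $\pi$. For each coordinate $c_l$ of the grid, define the continuous functions

$$D(z):=\min_Ue(z,\mathbf c),\qquad g_l^\pm(z):=\min_U\big(2e(z,\mathbf c)\pm c_l\big),\qquad N(z):=\min_U\big(|\mathbf c-\mathbf c^0|+4e(z,\mathbf c)\big).$$

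Let $\mathbf c^*(z)$ attain $D(z)$. Lemma B.2 gives $2e(z,\mathbf c)\pm c_l\ge\pm c_l^*+e(z,\mathbf c)-D$ on $U$. It follows that

$$c_l^*-2D\le-g_l^-\le c_l^*\le g_l^+\le c_l^*+2D,\tag{6}$$

and that every minimizer for $g_l^\pm$ has defect at most $3D$. By Lemma B.2 again, every $\mathbf c\in U$ with defect at most $3D(z)$ satisfies $|\mathbf c-\mathbf c^0|\le N(z)$. Let $Z$ be the component of $\{N<\delta/5\}$ containing $0$. For $z\in Z$, all minimizers for $D$ and $g_l^\pm$ are thus interior points of $U$.

We claim that $D$ and $g_l^\pm$ are concave on $Z$. Otherwise, after adding an affine function of $z$, one of them attains its minimum over some compact subinterval only in the interior of that subinterval. At the largest minimizing $z$, Lemma B.1 shows that slightly larger $z$ are minimizing too, a contradiction.

Next, $Z\ne\mathbb R$. Otherwise the nonnegative concave function $D$ is constant, and every minimizer of $e(0,\cdot)$ on $U$ is a local minimum of $e$ in all variables. Take a minimizer with largest $u_1$. Its defect is smaller than its gaps, so $I_1$ and $I_2$ both carry mass and $u_1\in(0,1)$. Lemma B.1 then allows us to increase $u_1$, a contradiction.

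Let $h$ be the distance from $0$ to the nearest endpoint of $Z$. On $[-h,h]$, concavity gives $D(z)\le2D(0)-D(-z)\le2\varepsilon$. Let $\ell_l$ be the affine function that agrees with $g_l^+$ at $\pm h$, and let $s_l$ be its slope. Since $g_l^+$ is concave and $-g_l^-\le g_l^+$ is convex, we have $-g_l^-\le\ell_l\le g_l^+$. So $|\ell_l-c_l^*|\le4\varepsilon$ by (6). As $|\mathbf c^*(0)-\mathbf c^0|\le2\varepsilon$, we conclude that

$$|\mathbf c^*(z)-\mathbf c^0-z\mathbf s|\le10\varepsilon\qquad\text{for }|z|\le h.$$

At the nearest endpoint, $\delta/5=N\le h|\mathbf s|+18\varepsilon$, whence $h|\mathbf s|\ge\delta/10$. Finally, $e(z,\mathbf c^0+z\mathbf s)\le2\varepsilon+40r\varepsilon$ on $[-h,h]$. ∎

**Proof of Theorem 4.3.** Writing $l=7\alpha+\beta+1$ with $0\le\alpha\le2$ and $0\le\beta\le6$, we have $\sigma(l)=3\beta+3-\alpha$.

This permutation is simple. Indeed, neighboring indices have images at least three apart. A block with two or more elements therefore has images in all residue classes modulo three, and so contains indices with $\alpha=0$ and with $\alpha=2$. It then contains $7$ and $15$, whose images are $21$ and $1$.

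Suppose the theorem fails. After translating $z$, there is a sequence of forks whose defects satisfy $e_\sigma^n(0,\mathbf c^0)\to0$, where $\mathbf c^0$ has cuts $u_k=v_k=k/21$.

*Step 1: the grid moves along a line.* Lemma B.3 gives slopes $\mathbf s^n\ne\mathbf 0$. Rescale $z$ in each fork so that $|\mathbf s^n|=1$, and pass to a subsequence with $\mathbf s^n\to\mathbf s$. Let $\mathbf c(z):=\mathbf c^0+z\mathbf s$, and let $Z$ be the open interval on which all its gaps are positive. We claim that

$$e_\sigma^n(z,\mathbf c(z))\to0\quad\text{locally uniformly on }Z.\tag{7}$$

The convergence is uniform near zero. Suppose it is uniform on $[z_1-h,z_1]\subset Z$. Let $\delta$ be the smallest gap of $\mathbf c(z_1)$, and shrink $h$ so that $0<h\le\delta/20$. Lemma B.3 at $(z_1,\mathbf c(z_1))$ gives slopes $\mathbf t^n$. Put $h_n:=\min\{h,\delta/(10|\mathbf t^n|)\}$. Lemma B.2 at $z_1-h_n$ shows that $h_n|\mathbf t^n-\mathbf s|\to0$.

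If $h_n<h$, this quantity is at least $\delta/20$. So eventually $h_n=h$, and $\mathbf t^n\to\mathbf s$. Uniform convergence therefore extends to $[z_1,z_1+\delta/20]$. The same argument works to the left, and $\delta$ is bounded below on compact subsets of $Z$. This proves (7).

By (7), all cuts of $\mathbf c(z)$ lie in $[0,1]$ and $|I_k(z)|=|J_{\sigma(k)}(z)|=:m_k(z)$ on $Z$. The outer cuts are affine and equal $0$ or $1$ at $z=0$, so they are constant. Thus $(m_k(z))_k$ is a non-constant affine path of probability vectors, and $Z=(z_-,z_+)$ is bounded.

*Step 2: a simple pattern survives at one end.* The sets $S_\pm:=\{k:m_k(z_\pm)>0\}$ are proper subsets of $\{1,\dots,21\}$, and together they cover it. For each of the seven values of $\beta$, two of the three corresponding indices lie in the same set. There are only six choices of a pair and a sign. Hence one of the two sets, call it $S$, contains all four indices given by some $\alpha<\alpha'$ and $\beta<\beta'$. On these indices, $\sigma$ has the relative order $2413$.

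After reflecting and translating $z$, we may assume that $Z=(0,z_+)$ and $S=\{k:m_k(0)>0\}$. From here on, $\mathbf c(0)$ denotes the grid at this endpoint, and $\delta:=\min_{k\in S}m_k(0)$.

Call $B\subset S$ an $S$-block if $B$ is consecutive within $S$ and $\sigma(B)$ is consecutive within $\sigma(S)$. Take a minimal $S$-block $B$ containing a $2413$ pattern. Partition it into the smallest possible number $r\ge2$ of $S$-blocks $B_1<\dots<B_r$, and let $\pi$ record the order of their images.

By minimality of $r$, the permutation $\pi$ has only trivial blocks, which excludes $r=3$. If $r=2$, the simple pattern $2413$ would lie in one part, contradicting minimality of $B$. So $\pi$ is simple and $4\le r\le|S|<21$.

The intervals $I_k(0)$ and $J_{\sigma(k)}(0)$ are empty for $k\notin S$. Therefore

$$I_j':=\bigcup_{k\in B_j}I_k(0),\qquad J'_{\pi(j)}:=\bigcup_{k\in B_j}J_{\sigma(k)}(0)$$

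define a grid $\mathbf c'$ of size $r$ with gaps at least $\delta$. Merging or dropping rectangles cannot increase the defect. So, by (7) and the Lipschitz bound,

$$e_\pi^n(z,\mathbf c')\le e_\sigma^n(z,\mathbf c(0))\le84z+o(1)\quad\text{locally uniformly on }Z.\tag{8}$$

*Step 3: this pattern is absent away from the endpoint.* Fix $h\in Z$ with $h\le\delta/10^4$. We claim that

$$\kappa:=\liminf_n\ \min_{|\mathbf c-\mathbf c'|\le\delta/4}e^n_\pi(h,\mathbf c)>0.$$

Otherwise, compactness of the set of copulas gives a copula $\mu$ and a grid $\mathbf c''$ with $|\mathbf c''-\mathbf c'|\le\delta/4$ and $e_\sigma(\mu,\mathbf c(h))=e_\pi(\mu,\mathbf c'')=0$.

Call intervals $I,J$ *matched* if $\{u\in I\}=\{v\in J\}$ holds $\mu$-almost surely. The pairs $I_k(h),J_{\sigma(k)}(h)$ are matched, and so are the pairs $I_j'',J''_{\pi(j)}$. For any matched pair, $|I\cap I_k(h)|=|J\cap J_{\sigma(k)}(h)|$ for all $k$. Since $\mathbf c(h)$ has positive gaps, the set $K(I):=\{k:|I\cap I_k(h)|>0\}$ is empty or a block of $\sigma$.

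The union $I''$ of the $I_j''$ is matched with the union of the $J''_j$. We have $B\subset K(I'')$, so $K(I'')$ contains all 21 indices. On the other hand, each $K(I_j'')$ misses $B_i$ whenever $|i-j|\ge2$. Such an $i$ exists, so $K(I_j'')$ has at most one element. This gives $21\le r$, a contradiction.

*Step 4: conclusion.* Choose $z_0\in(0,h)$ with $41r\cdot84z_0<\min\{\kappa,\delta/100\}$. Let $\varepsilon_n:=e_\pi^n(z_0,\mathbf c')$. By (8), Lemma B.3 applies at $(z_0,\mathbf c')$ for large $n$ and gives slopes $\mathbf t^n$. Put $h_n:=\min\{h-z_0,\delta/(10|\mathbf t^n|)\}$. By Lemma B.2 at $z_0+h_n$ and by (8),

$$h_n|\mathbf t^n|\le41r\varepsilon_n+84h+o(1)<\delta/10$$

for large $n$. Hence $h_n=h-z_0$, and $e^n_\pi(h,\mathbf c'+h_n\mathbf t^n)\le41r\varepsilon_n$. The upper limit of the right side is less than $\kappa$, contradicting Step 3. ∎

## Appendix C: Proofs for the section on testability

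**Proof of Theorem 5.1.** Assign each node $j$ to a source component $S(j)\subset\mathrm{An}(j)$, and let $U_S$ encode the Brownian motions $w_j$ with $S(j)=S$. For the solution started at the origin, $x_i(t)$ is a function of $(w_j)_{j\in\mathrm{An}(i)}$. So the law of $\mathbf x(t)$ lies in $\mathcal N(\mathcal G)$. A non-explosive diffusion with smooth non-degenerate coefficients converges in law to its stationary distribution (Khasminskii, 2012, Ch. 4). Hence $\mathcal M(\mathcal G)\subset\overline{\mathcal N}(\mathcal G)$.

*Part 1.* Since $\overline{\mathcal N}(\mathcal G)$ is weakly closed, there are finitely many bounded continuous $f_l$ and an $\varepsilon>0$ such that $\max_l|\mathrm E_\nu f_l-\mathrm E_qf_l|\ge\varepsilon$ for all its members $\nu$. Reject if every sample mean of an $f_l$ is within $\varepsilon/2$ of $\mathrm E_qf_l$, and apply Hoeffding's inequality.

*Part 2.* Fix $n$ and $\psi$, and let $\alpha:=\sup_{p\in\mathcal M_0(\mathcal G)}\mathrm E_p\psi$. The inequality $\mathrm E_q\psi\le\alpha$ is preserved under $L^1$ limits of $q$. Gaussian convolution turns weak convergence into $L^1$ convergence. Also, $\mathcal N(\mathcal G)$ is closed under truncating coordinates and under adding independent noise to each coordinate. We may therefore assume that $q$ has the form (2) and is the convolution of a compactly supported law with $N(\mathbf 0,\varsigma^2\mathbf I)$, where $0<\varsigma\le1$.

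Pick one node from each source component, and let $V_0$ be the set of these nodes. Index the latent variables by $r\in V_0$, so that $x_r=g_r(U_r)$. Partition $\mathbb R$ into finitely many intervals, called cells, and let $A(x)$ be the cell containing $x$.

Independently for each $r\in V_0$ and each cell $A$, draw $U_{r,A}$ from the law of $U_r$ given $g_r(U_r)\in A$. Given this random table $\mathbf U$, define

$$\theta_i(\mathbf x):=g_i\big(U_{r,A(x_r)}:r\in V_0\cap\mathrm{An}(i)\big),\qquad i\notin V_0 .$$

Consider the drift with $b_r:=(\log q_r)'$ for $r\in V_0$, and $b_i:=\Lambda(\theta_i-x_i)$ otherwise, where $\Lambda\ge1$. It is $\mathcal G^*$-structured. It is confining because $\theta_i$ and $\varsigma^2(\log q_r)'+x_r$ are bounded. By Theorem 3.5, $\mathrm E_{p_{\mathbf b}}\psi\le\alpha$.

In stationarity, for $i\notin V_0$,

$$x_i(0)=\Lambda\int_0^\infty e^{-\Lambda t}\,\theta_i(\mathbf x(-t))\,dt+\Lambda^{-1/2}N_i,$$

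where the $N_i$ are standard normal and independent of each other and of the path of $\mathbf x_{V_0}$. Almost surely, that path has been in its current cells for a positive time. The first term thus differs from $\theta_i(\mathbf x(0))$ by $o(\Lambda^{-1/2})$.

Let $P_{\mathbf U,\Lambda}$ be the law under which $\mathbf x_{V_0}\sim q_{V_0}$ and $x_i=\theta_i(\mathbf x)+\Lambda^{-1/2}N_i$. We have shown that $\|p_{\mathbf b}-P_{\mathbf U,\Lambda}\|_1\to0$ for each table. By dominated convergence,

$$\limsup_{\Lambda\to\infty}\ \mathrm E_{\mathbf U}\int\psi\,dP_{\mathbf U,\Lambda}^{\otimes n}\le\alpha .$$

Unless two observations share a cell at some $r\in V_0$, they use disjoint entries of the table. A shared cell has probability at most $\eta:=n^2d\max_{r,A}q_r(A)$. Replacing the common table by $n$ independent tables therefore changes the left side by at most $\eta$.

As $\Lambda\to\infty$, the mixture $\mathrm E_{\mathbf U}P_{\mathbf U,\Lambda}$ converges in $L^1$ to the density $\bar q$ obtained from $q$ by conditioning the remaining coordinates only on the cells of $\mathbf x_{V_0}$. Hence $\mathrm E_{\bar q}\psi\le\alpha+\eta$. Along nested partitions that generate the Borel sets, $\eta\to0$, and $\bar q\to q$ in $L^1$ by martingale convergence. ∎

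**Proof of Proposition 5.2.** The fields $\mathbf b+\mathbf x$ form a weak-* sequentially compact set, since the bound and the structure both pass to weak-* limits. By Lemma D.3, the densities form an $L^1$-compact set. This set is weakly closed, so the test from Part 1 above applies.

Now let $\mathcal G$ be a DAG and $p_{\mathbf b^n}\to p_{\mathbf b}$. Every weak-* limit point of $\mathbf b^n$ is $\mathcal G$-structured and has stationary density $p_{\mathbf b}$. Schwank and Drton (2026a, Sect. 3.3) show that two $p$-integrable drifts, structured by a common DAG and solving the Fokker–Planck equation for the same positive density $p$ and diffusivity, agree almost everywhere. Thus $\mathbf b^n\to\mathbf b$ weak-*, and Lemma D.3 applies. ∎

## Appendix D: Technical lemmas

**Lemma D.1.** Let $\mathcal L=\Delta+\mathbf b\cdot\nabla+(\mathbf v\cdot\nabla)^2$, where $\mathbf b$ is confining with radius $R$, and $\mathbf v$ is smooth with $v_i=0$ for $|x_i|\ge R$. Exactly one probability measure $p$ satisfies $\int\mathcal L\varphi\,dp=0$ for all $\varphi\in C_0^\infty$. It is the stationary law of the non-explosive diffusion generated by $\mathcal L$ and has a positive continuous density in $W^{1,2}_{\mathrm{loc}}$. Moreover, $\int V\,dp\le9d$ for $V:=\sum_i(|x_i|-R)_+^4$.

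*Proof.* With $t_i:=(|x_i|-R)_+$, we have $\mathcal LV\le\sum_i(12t_i^2-4t_i^4)\le18d-2V$. For a smooth non-degenerate diffusion matrix and a locally bounded drift, the assertions are the standard consequences of such a Lyapunov inequality; see Bogachev et al. (2015, Chs. 1, 2, 4 and 5). ∎

For a matrix field, write $(\nabla\cdot\mathbf S)_k:=\sum_j\partial_jS_{kj}$.

**Lemma D.2.** Let $\mathcal L$ and $p$ be as in Lemma D.1, and let $\mathbf b^n$ be confining with a common radius. Assume the following.

(a) There are smooth functions $m^n\to1$ uniformly and smooth skew-symmetric matrix fields $\mathbf S^n$ such that $\mathbf S^n$ and $\mathbf f^n:=m^n\mathbf b^n-\nabla m^n-\nabla\cdot\mathbf S^n$ are locally bounded uniformly in $n$.

(b) For each $\varphi\in C_0^\infty$, there are smooth $\varphi^n$ supported in $\operatorname{supp}\varphi$ with $\Delta\varphi^n+\mathbf b^n\cdot\nabla\varphi^n\to\mathcal L\varphi$ weak-* in $L^\infty$.

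Then $p_{\mathbf b^n}\to p$ locally uniformly and in $L^1$.

*Proof.* Drop the index $n$ and set $r:=p_{\mathbf b}/m$. Then

$$\nabla p_{\mathbf b}-\mathbf bp_{\mathbf b}=(m\mathbf I+\mathbf S)\nabla r-\mathbf fr-\nabla\cdot(r\mathbf S).$$

The last term is divergence-free by skew-symmetry. So $r$ is a positive weak solution of $\nabla\cdot((m\mathbf I+\mathbf S)\nabla r-\mathbf fr)=0$. On each ball, these equations are elliptic with bounded coefficients, uniformly for large $n$.

Harnack's inequality and $\int p_{\mathbf b}=1$ bound $r$ locally, and the De Giorgi–Nash estimate gives a uniform local Hölder bound (Gilbarg and Trudinger, 2001, Thms. 8.20 and 8.24). The densities are tight by Lemma D.1. Every subsequence therefore has a further subsequence that converges locally uniformly and in $L^1$ to a probability density $\tilde p$.

Passing to the limit in $\int(\Delta\varphi^n+\mathbf b^n\cdot\nabla\varphi^n)\,dp_{\mathbf b^n}=0$ gives $\int\mathcal L\varphi\,d\tilde p=0$. Hence $\tilde p=p$. ∎

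**Lemma D.3.** Let $\mathbf b^n$ and $\mathbf b$ be confining with a common radius, and let $\mathbf b^n\to\mathbf b$ weak-* in $L^\infty$ of every ball. Then $\mathbf b^n$ imitates $\mathbf b$.

*Proof.* Let $\|\mathbf h^n\|_\infty\le K$, and pass to a subsequence with weak-* limit $\mathbf h$. Apply Lemma D.2 with $m^n=1$, $\mathbf S^n=\mathbf 0$ and $\varphi^n=\varphi$. It shows that $p_{\mathbf b^n+\mathbf h^n}$ and $p_{\mathbf b+\mathbf h^n}$ both converge to $p_{\mathbf b+\mathbf h}$, locally uniformly and in $L^1$. Since the sequence $\mathbf h^n$ was arbitrary, $\operatorname{dist}_K(\mathbf b^n,\mathbf b)\to0$. ∎
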